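# Reinforcement Learning for Non-Stationary Markov Decision Processes: The Exact Price of (More) Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, Simchi-Levi and Zhu (2020) argue that sliding-window UCRL2 needs extra optimism to learn a drifting Markov decision process (MDP). They widen its confidence regions and prove a dynamic regret bound of order $T^{3/4}$. We determine the worst-case dynamic regret of their algorithm, up to absolute constants, for every window length and every amount of widening. Their rate $T^{3/4}$ is tight for their tuning. However, widening never improves the order of the worst-case regret, and the un-widened algorithm attains the optimal rate $T^{2/3}$. We then prove that choosing windows, widenings and restarts adaptively gains at most a logarithmic factor, even with full knowledge of the environment. The argument extends to nested multi-scale schedules, where it shows that the linear dependence on the diameter in the bound of Wei and Luo (2021) cannot be removed by tuning or by a better analysis.

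## 1. Introduction

Consider a decision-maker (DM) who controls an unknown MDP whose rewards and transitions drift over time. The established algorithms for this problem combine three ingredients:

- **Optimism:** The DM follows the best policy of the most favorable model in a confidence region.
- **Forgetting:** She builds the region from recent observations only.
- **Widening:** She adds an extra margin $\eta$ to the region for the transitions.

The first two suffice for bandits. The third was introduced by Cheung et al. (2020), who noticed that averaging MDPs of small diameter along a trajectory can produce an MDP of huge diameter. Their algorithms, SWUCRL2-CW and the parameter-free BORL, use widening to keep a model of small diameter in the region. Their regret bound is infinite at $\eta=0$, and later work with better rates retained widening (Wei and Luo, 2021; Chen and Luo, 2022).

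The case for widening thus rests on an upper bound and on an example about diameters. Neither says what the regret actually is. In this paper we compute it.

| Algorithm | Cheung et al. (2020) | This paper |
|---|---|---|
| Sliding window, no widening | no guarantee | $\tilde\Theta(B^{1/3}T^{2/3})$ |
| SWUCRL2-CW, published tuning | $\tilde O(B^{1/4}T^{3/4})$ | $\tilde\Theta(B^{1/4}T^{3/4})$ |
| BORL | $\tilde O(B^{1/4}T^{3/4})$ | $\tilde\Theta(T^{3/4}+B^{1/3}T^{2/3})$ |

*Table 1. Worst-case dynamic regret in terms of the horizon $T$ and the variation budget $B\in[1,T]$.*

### 1.1 Summary of Main Contributions

Let $S$, $A$ and $D$ be the number of states, the average number of actions and the maximum diameter. Let $B_r$ and $B_p$ be the variation budgets of rewards and transitions, and let $\ell$ be the logarithmic factor in the confidence radii.

- We prove that SWUCRL2-CW with window $W$ and widening $\eta\ge0$ has worst-case dynamic regret
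$$\Theta\Big(\min\Big\{T,\ (B_r+DB_p)W+DST\sqrt{A\ell/W}+D\eta T\Big\}\Big).$$
The original bound has one further leading term, $B_pW/\eta$. That term is the only reason to widen, and it is not part of the true regret.

- We prove the lower bound $\Omega(DS^{2/3}A^{1/3}B_p^{1/3}T^{2/3})$, truncated at $T$, for adaptive choices of windows, widenings and restarts. It matches the upper bound of Wei and Luo (2021) up to logarithms. For these algorithms it exceeds the general lower bound of Mao et al. (2021) by a factor $(DS)^{1/3}$. For nested schedules, such as Wei and Luo's MASTER, we prove $\Omega(D(SAB_p)^{1/3}T^{2/3})$.

- We locate the threshold for the diameter blow-up. The averaged model can become disconnected only if the kernel varies by at least $2/D$ within one window, and this value is sharp.

## 2. Problem Formulation

We use the model of Cheung et al. (2020).

### 2.1 Notations

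For a vector $u$, let $\mathrm{sp}(u)=\max u-\min u$. For a kernel $p$, write $pu(s,a)=\sum_{s'}p(s'|s,a)u(s')$ and $\|p-p'\|=\max_{s,a}\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1$. We often use
$$|pu(s,a)-p'u(s,a)|\le\tfrac12\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1\,\mathrm{sp}(u).\tag{1}$$
The symbols $O,\Omega,\Theta$ hide absolute constants only. A tilde also hides logarithmic factors.

### 2.2 Learning Protocol

**Model.** There are $S$ states. Action sets may depend on the state, and there are $SA$ state-action pairs in total. At time $t\le T$ the DM observes $s_t$ and plays $a_t$. She receives a 1-sub-Gaussian reward with mean $r_t(s_t,a_t)\in[0,1]$ and moves to $s_{t+1}\sim p_t(\cdot|s_t,a_t)$. The sequence $(r_t,p_t)$ and the state $s_1$ are fixed in advance.

**Diameter and drift.** The diameter $D(p)$ is the maximum, over states $s,s'$, of the least expected time to reach $s'$ from $s$ under $p$. An instance is *admissible* if $D(p_t)\le D$ for all $t$ and
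$$\sum_{t<T}\|r_{t+1}-r_t\|_\infty\le B_r,\qquad\sum_{t<T}\|p_{t+1}-p_t\|\le B_p .$$

**Dynamic regret.** Let $\rho_t^*$ be the optimal average reward of the stationary MDP $(r_t,p_t)$. The dynamic regret is $\sum_{t\le T}(\rho^*_t-\mathbb E\,r_t(s_t,a_t))$. We write $\mathcal R(\Pi)$ for its supremum over admissible instances under algorithm $\Pi$.

**Assumption 1.** $S\ge3$, $A\ge3$, $D\ge2$ and $DS\sqrt A\ge640$.

We assume this throughout. The last condition is used only in the lower bounds, and we have not optimized constants. Fix any $\ell\ge\ln(SAT)$; Cheung et al. take $\ell=\ln(SAT/\delta)$. Set
$$B=B_r+DB_p,\qquad\Lambda=D^2S^2A\ell .$$

## 3. Related Works

### 3.1 Upper Bounds under Drift

The algorithms studied here descend from UCRL2 (Jaksch et al., 2010). Gajane et al. (2018) analyze a sliding-window version for finitely many changes. Ortner et al. (2019) reach $T^{2/3}$ by widening according to local variations that the DM must know.

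Wei and Luo (2021) combine adaptive widening with their MASTER reduction. When either the diameter or the budget is known, they obtain
$$\tilde O\big(DS^{2/3}A^{1/3}(B_r+B_p)^{1/3}T^{2/3}+DS\sqrt{AT}\big).\tag{2}$$
When neither is known, they pay an additional term of order $T^{3/4}$.

Widening has been removed in two special settings. Cheung et al. (2023) do so when every state can be reached from every state in one step, with probability bounded below. Mao et al. (2021) do so for episodic Q-learning, where the horizon bounds the value function.

### 3.2 Lower Bounds

Besbes et al. (2014) prove the lower bound $\Omega(B^{1/3}T^{2/3})$ for bandits. Mao et al. (2021) prove $\Omega(D^{2/3}(SAB_p)^{1/3}T^{2/3})$ for un-discounted MDPs. These bounds apply to all algorithms. Ours are larger and apply to the optimistic algorithms defined below. Our instance borrows the slow two-state chain of Jaksch et al. (2010) and the periodic change of best action of Besbes et al.

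### 3.3 Perturbation of Hitting Times

It is known that hitting times are stable under perturbations much smaller than their reciprocal. See Cohen et al. (2020) and Tarbouriech et al. (2021) for shortest path problems, and Boone (2025, Appendix D) for fixed policies. Proposition 1 is a sharp form of this principle. What we add is its consequence for widening. The rest of our upper bound follows the analyses of Jaksch et al. and Cheung et al.

## 4. Sliding Window UCRL2 with and without Confidence Widening

### 4.1 Policy Construction

The algorithm runs in episodes. An episode uses a *window* consisting of the last $n$ steps. Let $N(s,a)$ count the plays of $(s,a)$ in the window, and put $N^+=\max\{1,N\}$. Let $\hat r,\hat p$ be the empirical rewards and transitions in the window. The confidence regions of a pair are
$$H_r=\{\dot r\in[0,1]:|\dot r-\hat r|\le\mathsf{rad}_r\},\qquad H_p=\{\text{distributions }\dot p:\|\dot p-\hat p\|_1\le\mathsf{rad}_p+\eta\},$$
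where $\mathsf{rad}_r=\sqrt{8\ell/N^+}$ and $\mathsf{rad}_p=\sqrt{8S\ell/N^+}$. If $N=0$, they contain all rewards and all distributions.

Extended Value Iteration (EVI) starts from $u_0=0$ and computes
$$Q_i(s,a)=\max H_r(s,a)+\max_{\dot p\in H_p(s,a)}\dot p^\top u_i,\qquad u_{i+1}(s)=\max_aQ_i(s,a).$$
It stops when $\mathrm{sp}(u_{i+1}-u_i)\le\epsilon$, which happens after finitely many iterations (Jaksch et al., 2010). It returns the policy $\pi$ that is greedy for $Q_i$. We break ties by an arbitrary fixed order of the actions.

Write $u=u_i$, $Q=Q_i$ and $g=u_{i+1}-u_i$ for the final iteration. Then
$$0\le g\le1,\qquad\mathrm{sp}(g)\le\epsilon,\qquad Q(s,a)\le u(s)+g(s)\ \text{ with equality at }a=\pi(s).\tag{3}$$
The first property holds at $i=0$. It is preserved because the iteration is monotone and commutes with adding constants.

In SWUCRL2-CW, an episode starting at time $\tau$ uses $n=\min\{W,\tau-1\}$ and $\epsilon=1/\sqrt\tau$. It follows $\pi$ until the pair due next has already been played $N^+$ times in the episode. In addition, the current episode ends after every $W$-th step. We write $\mathcal R(W,\eta)$ for the worst-case regret. The naive algorithm is the case $\eta=0$.

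### 4.2 Performance Analysis: The Price of More Optimism

**Theorem 1.** *For every integer $W\in[1,T]$ and every $\eta\ge0$,*
$$\mathcal R(W,\eta)=\Theta\Big(\min\Big\{T,\ BW+T\sqrt{\Lambda/W}+D\eta T\Big\}\Big).$$

*Proof sketch.* The complete proof is in Appendices B and C. For the upper bound, a window with kernel variation at most $1/D$ has an averaged model of diameter at most $2D$. The other windows affect only $O(DB_pW)$ steps.

For the lower bound, we offer the DM many slightly suboptimal actions that risk a fall into a slow state. Optimism understates that risk, and the error is amplified by $D$. This gives the last two terms. The first term comes from two actions that exchange roles faster than the episodes end. ∎

**Corollary 1.**

1. *For every $W$ and $\eta$, we have $\mathcal R(W,0)=O(\mathcal R(W,\eta))$.*
2. *The best tuning has regret $\Theta(\min\{T,(\Lambda B)^{1/3}T^{2/3}+\sqrt{\Lambda T}\})$, and $\eta=0$ attains this order.*
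3. *Let $\beta=B_r+B_p+1$. Cheung et al. choose $W^*=3S^{2/3}A^{1/2}\sqrt{T/\beta}$ and $\eta^*=\sqrt{(B_p+1)W^*/T}$. If $W^*\in[1,T]$, then after rounding $W^*$ this tuning has regret*
$$\Theta\big(\min\{T,\ DS^{2/3}A^{1/4}\beta^{1/4}T^{3/4}\sqrt\ell\}\big).$$

The proof is in Appendix E. Part 3 shows that the published bound $\tilde O(DS^{2/3}A^{1/2}\beta^{1/4}T^{3/4})$ is tight in every exponent except that of $A$.

**Remark 1.** The DM need not know $D$ to reach $T^{2/3}$. Take $\eta=0$ and $W=(S^2A\ell)^{1/3}(T/(B_r+B_p))^{2/3}$, rounded into $[1,T]$. Theorem 1 then gives the bound (2) for the naive algorithm.

## 5. Adaptive Tuning: The Limits of Optimism with Forgetting

One might hope to improve on Corollary 1 by choosing the parameters online. We now give the DM much more freedom.

**Definition 1.** A *learner* keeps a record of the steps at which it acts, and divides them into episodes. At the start of an episode it picks a window length $n\ge0$, a widening $\eta\ge0$ and a precision $0<\epsilon\le1/\sqrt{\max\{1,n\}}$. It then follows the policy of Section 4.1 computed from the last $n$ steps of its record. It obeys two rules:

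- No pair is played more than $N^+$ times in an episode. The episode is *completed by* a pair if, when it ends, that pair has been played $N^+$ times and either was just played or is due next. Any other episode is *cut*.
- No window contains the last steps of two cut episodes.

An algorithm assigns each time step to a learner, and may create or abandon learners at any time. It is *sequential* if every learner acts on an interval of time. It is *nested* if no two learners $i\neq j$ act in the pattern $i,j,i,j$ at four increasing times. All choices may be randomized and may depend on the entire past and on the instance itself.

Sequential algorithms are nested. They include SWUCRL2-CW, BORL, and UCRL2 with these radii restarted by any change detector. In MASTER a learner is paused only while shorter learners run inside its interval. Hence MASTER with its UCRL base learner is nested, for a suitable $\ell$.

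**Theorem 2.** *Every sequential algorithm $\Pi$ satisfies*
$$\mathcal R(\Pi)=\Omega\Big(\min\Big\{T,\ (D^2S^2AB)^{1/3}T^{2/3}+\sqrt{\Lambda T}\Big\}\Big).$$
*Every nested algorithm satisfies the same bound with $(D^2SAB)^{1/3}$ in place of $(D^2S^2AB)^{1/3}$. In each case, given the parameters and the tie-breaking order, a single instance is hard for all algorithms in the class.*

*Proof sketch.* The complete proof is in Appendix D. Episodes with a short window or a large widening rarely play either of the two actions that can be optimal. The remaining episodes that play these actions are too few to follow the changes between them. ∎

By Corollary 1, no sequential algorithm beats a well-chosen fixed window without widening by more than a factor $O(\ell^{1/3})$.

Our bounds also determine the regret of BORL. That algorithm restarts SWUCRL2-CW every $H=3S^{2/3}A^{1/2}T^{1/2}$ steps and lets EXP3.P choose $(W,\eta)$ from two geometric grids. The windows range from $1$ to $H$, and the smallest widening is at most $S^{1/3}A^{1/4}T^{-1/2}$.

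**Corollary 2.** *Over admissible instances with realized rewards in $[0,1]$, the worst-case regret of BORL is*
$$\tilde\Theta\big(\min\{T,\ DS^{2/3}A^{1/4}T^{3/4}+(D^2S^2AB)^{1/3}T^{2/3}\}\big).$$

The proof is in Appendix E. Thus the factor $\beta^{1/4}$ in the published bound for BORL can be replaced by an additive term, while $T^{3/4}$ is incurred even without drift.

## 6. The Perils of Drift Have a Sharp Threshold

Proposition 3 of Cheung et al. (2020) exhibits kernels of diameter $1$ whose average over a window has diameter $\Theta(W)$. The following identity shows how much variation such an example needs. We use the convention $1/\infty=0$.

**Proposition 1.** *For every kernel $p$ on at least two states,*
$$\frac1{D(p)}=\min_{\mathrm{sp}(u)=1}\ \max_{s,a}\ \{pu(s,a)-u(s)\}.$$
*Consequently, $|1/D(p)-1/D(p')|\le\frac12\|p-p'\|$ for any two kernels.*

*Proof.* Let $\phi(u)$ be the inner maximum. Evaluating at a minimizer of $u$ gives $\phi(u)\ge0$.

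Suppose $D(p)<\infty$. Start at a minimizer of $u$ and reach a maximizer in expected time at most $D(p)$. Each step raises $u$ by at most $\phi(u)$ in conditional expectation. Optional stopping gives $\mathrm{sp}(u)\le D(p)\phi(u)$.

For equality, choose a target state attaining the diameter, and let $h(s)$ be the least expected time to reach it from $s$. Then $h(s)\le1+ph(s,a)$ for all pairs. So $u=-h/D(p)$ has span $1$ and $\phi(u)\le1/D(p)$.

If $D(p)=\infty$, some nonempty proper set of states is closed under all actions. The indicator of its complement has span $1$ and $\phi=0$.

The last claim follows from the identity and (1). ∎

Let $\bar r(s,a)$ and $\bar p(\cdot|s,a)$ be the averages of $r_t(s,a)$ and $p_t(\cdot|s,a)$ over the plays of $(s,a)$ in the window. For an unplayed pair, use the values at the first step of the episode. Suppose the kernel varies by $v<2/D$ between the start of the window and that step. Then, under any policy,
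$$D(\bar p)\le\frac{D}{1-Dv/2}.\tag{4}$$

This bound is attained. Take two states, where the second returns surely to the first. At the first state, two actions cross with probabilities $1/D$ and $1/D-v/2$, and they swap once inside the window. Every kernel has diameter $D$. If the DM plays each action only while it is the slower one, then (4) is an equality. At $v=2/D$ the diameter of $\bar p$ is infinite.

**Remark 2.** Suppose the widened region contains a kernel of diameter at most $D$, and $\eta\le1/D$. Moving each row toward $\hat p$ by at most $\eta$ gives a kernel in the un-widened region, and its diameter is at most $2D$ by Proposition 1. So widening can repair a larger blow-up only when $\eta>1/D$. By Theorem 1, the worst-case regret is then linear in $T$.

## 7. Conclusion

We determined the worst-case regret of sliding-window UCRL2 for every window and widening, and that of BORL. Widening costs order $D\eta$ per step and brings no gain in the worst case. Adaptive tuning cannot remove the linear dependence on $D$ under transition drift.

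These results have limits. Widening may still help on particular instances. The lower bounds concern UCRL2's confidence regions and doubling episodes, so they are not minimax bounds. They also use the state-dependent action sets that the model permits. For nested algorithms, a factor $S^{1/3}$ remains between Theorem 2 and (2).

## Appendix A. Concentration

Let $\mathcal E$ be the event that, in every window of every learner, every pair with $N\ge1$ satisfies
$$|\hat r-\bar r|\le\mathsf{rad}_r,\qquad\|\hat p-\bar p\|_1\le\tfrac12\mathsf{rad}_p=\sqrt{2S\ell/N}.\tag{5}$$

**Lemma 1.** $\Pr[\mathcal E]\ge1-1/(9T)$.

*Proof.* Fix a time $t_0$, a pair and a number $N\le T$. Consider the first $N$ plays of the pair, from $t_0$ onward, by the learner that acts at $t_0$. Whether a step is one of these is decided before its outcome is drawn. The centered outcomes are therefore martingale differences, which we pad with zeros if there are fewer than $N$ plays.

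The sub-Gaussian tail bound shows that the first inequality fails with probability at most $2e^{-4\ell}$. The Azuma–Hoeffding inequality, applied to each of the $2^S$ sign vectors, shows that the second fails with probability at most $2^Se^{-S\ell}\le8e^{-3\ell}$. A union bound over the $SAT^2$ choices gives failure probability at most $9SAT^2e^{-3\ell}\le1/(9T)$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

The regret is at most $1$ per step. Divide time into blocks $I_j=\{(j-1)W+1,\dots,jW\}$, truncated at $T$, and put $I_0=\emptyset$. There are at most $2T/W$ blocks. Every episode lies in one block $I_j$, and its window lies in $I_{j-1}\cup I_j$.

Let $v_j^r$ and $v_j^p$ be the variations of rewards and kernels within $I_{j-1}\cup I_j$. Then $\sum_jv^r_j\le2B_r$ and $\sum_jv^p_j\le2B_p$.

**Step 1: irregular episodes.** Call an episode in $I_j$ *regular* if $v_j^p\le1/D$ and (5) holds for its window. This is determined when the episode starts. At most $2DB_p$ blocks have $v^p_j>1/D$. By Lemma 1, irregular episodes therefore contribute at most $2DB_pW+1$ to the expected regret.

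**Step 2: the span.** Consider a regular episode in $I_j$. Its regions contain $\bar r$ and $\bar p$. By (3),
$$\bar pu(s,a)-u(s)\le Q(s,a)-u(s)\le1$$
for all pairs. Proposition 1 and (4) give $\mathrm{sp}(u)\le D(\bar p)\le2D$.

**Step 3: one time step.** Put $v_j=v_j^r+Dv_j^p$ and $\tilde\rho=\max_sg(s)$. For $t$ in the episode, we have $\|r_t-\bar r\|_\infty\le v^r_j$ and $\|p_t-\bar p\|\le v_j^p$. By (1) and (3), every pair satisfies
$$r_t(s,a)+p_tu(s,a)\le Q(s,a)+v_j\le u(s)+\tilde\rho+v_j .$$
Averaging along any policy in the stationary MDP $(r_t,p_t)$ gives $\rho^*_t\le\tilde\rho+v_j$.

Every point of $H_r$ is within $2\mathsf{rad}_r$ of $\bar r$, and every point of $H_p$ is within $2\mathsf{rad}_p+\eta$ of $\bar p$. So the pair played at time $t$ satisfies
$$u(s_t)+\tilde\rho-\epsilon\le Q(s_t,a_t)\le r_t(s_t,a_t)+p_tu(s_t,a_t)+v_j+2\mathsf{rad}_r+D(2\mathsf{rad}_p+\eta).$$
Since $\epsilon\le1/\sqrt{N^+(s_t,a_t)}$, we obtain
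$$\rho_t^*-r_t(s_t,a_t)\le\big[p_tu(s_t,a_t)-u(s_t)\big]+2v_j+D\eta+O\Big(D\sqrt{S\ell/N^+(s_t,a_t)}\Big).\tag{6}$$

**Step 4: summation.** A window contains all earlier steps of its block. At the $i$-th play of a pair in a block, we therefore have $i\le N+N^+\le2N^+$. By Cauchy–Schwarz,
$$\sum_{t\in I_j}\frac1{\sqrt{N^+(s_t,a_t)}}\le\sqrt{8SAW}.$$
Every episode of the block except possibly the last plays some pair $N^+$ times, and so contributes at least $1$ to this sum. Hence the block has at most $1+\sqrt{8SAW}$ episodes.

In expectation, the bracket in (6) may be replaced by $u(s_{t+1})-u(s_t)$. This telescopes to at most $2D$ per regular episode. The bracket and the last term of (6) thus contribute $O(\sqrt{\Lambda W})$ per block, or $O(T\sqrt{\Lambda/W})$ in total. The remaining terms contribute at most $4BW+D\eta T$. ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

### C.1 The Instance

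Put $q=1/(D-1)$, so that $1/D\le q\le2/D$. Put $\theta=B_r/B$, with $\theta=1$ if $B=0$. The instance $M(\Delta,L,b)$ has a gap $\Delta\in(0,1/8]$, an integer phase length $L\ge1$ and a parameter $b\in\{0,1/2\}$.

State $0$ is *home*, and states $1,\dots,S-1$ are *pits*. The DM starts in pit $1$. Each pit has one action, which has reward $0$, leads home with probability $q$ and otherwise stays put.

At home there are $S-1$ *jumps*, one to each pit. A jump has reward $1$ and succeeds surely. Every other action at home either *falls* into pit $1$ or stays home:

| Action | Reward | Probability of falling |
|---|---|---|
| each of $K=S(A-2)$ *gambles* | $1$ | $q$ |
| the *good candidate* | $\frac{1+b}2+\Delta$ | $bq$ |
| the *bad candidate* | $\frac{1+b}2+(1-\theta)\Delta$ | $bq+2q(1-\theta)\Delta$ |

Rewards are deterministic. The two candidates exchange roles every $L$ steps, and they come last in the tie-breaking order.

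There are $2(S-1)+K+2=SA$ pairs, and $K\ge SA/3$. The diameter is $1/q+1=D$. There are fewer than $T/L$ exchanges. Each changes the rewards by $\theta\Delta$ and the kernel by $4q(1-\theta)\Delta\le8(1-\theta)\Delta/D$. So the instance is admissible if
$$L\ge T\qquad\text{or}\qquad8\Delta T\le BL.\tag{7}$$

We will also use that, in any time interval $I$, a given candidate is good for at most
$$(|I|+L)/2\ \text{ steps}.\tag{8}$$

Let $G$ be the number of steps at which the currently good candidate is played.

**Lemma 2.** *If $G\le7T/8$ on $\mathcal E$, then the regret on $M(\Delta,L,b)$ is at least $\Delta T/16$.*

*Proof.* Let $V(0)=0$, and $V(s)=-1/(2q)$ for every pit. Direct substitution shows that $r_t(s,a)+p_tV(s,a)-V(s)$ equals $\frac12+\Delta$ for the good candidate. It equals $\frac12$ for the bad candidate, the gambles and the pit actions, and is at most $\frac12$ for jumps.

Since $s_1$ minimizes $V$, summing over time gives
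$$\mathbb E\sum_tr_t(s_t,a_t)\le T/2+\Delta\,\mathbb EG.\tag{9}$$
For $b=0$, the good candidate stays home forever, so $\rho_t^*\ge\frac12+\Delta$. The regret is then at least $\Delta\,\mathbb E[T-G]\ge\Delta T/16$, by Lemma 1.

For $b=1/2$, we complete the definition of the instance as follows. We raise the reward in pit $1$ from $0$ to $\Delta$, and we count in $G$ also the steps in pit $1$. The displayed quantity then equals $\frac12+\Delta$ in pit $1$, so (9) remains valid. Playing the good candidate visits only home and pit $1$, so again $\rho^*_t\ge\frac12+\Delta$, and the same conclusion follows. ∎

The change for $b=1/2$ affects neither the diameter nor the variation. That case is used only in Section C.3, where we need the following form of (9). Let $Y=T-G$ be the number of steps that use neither the good candidate nor the action of pit $1$. Then
$$\text{the regret on }M(\Delta,L,\tfrac12)\text{ is at least }\Delta\,\mathbb EY.\tag{10}$$

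### C.2 The Cost of Optimism

In this subsection $b=0$, the algorithm is nested, and we work on $\mathcal E$. For an episode with window length $n$ and widening $\eta$, define its *slack*
$$\omega=\min\Big\{1,\ \tfrac15\big(\sqrt{\Lambda/n}+D\eta\big)\Big\},$$
with $\omega=1$ if $n=0$.

**Lemma 3.** *If the policy of an episode chooses a candidate $a$ at home, then $\omega<1$ and*
$$\omega/4\le\Delta+4\sqrt{\ell/N^+(0,a)}.$$

*Proof.* Some gamble has $N\le n/K$. We claim that its region contains the distribution that falls with probability $(1-\omega)q$ and otherwise stays home. This is clear if $N=0$. Otherwise, the distance from that distribution to the true one is
$$2\omega q\le\tfrac45\big(\sqrt{S^2A\ell/n}+\eta\big)\le\sqrt{2S\ell K/n}+\eta\le\tfrac12\mathsf{rad}_p+\eta,$$
and the claim follows from (5).

The regions of jumps, gambles and pit actions contain their true parameters. Applying (3) to the jump to $s$ gives $1+u(s)\le u(0)+1$. So home maximizes $u$.

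Put $x=u(0)-u(1)\ge0$ and $\tilde r=\max H_r(0,a)\le1$. Then
$$Q(0,a)\le\tilde r+u(0),\qquad Q(0,\text{gamble})\ge1+u(0)-(1-\omega)qx.$$
If $\omega=1$, the gamble is at least as good as $a$ and precedes it in the order, a contradiction. So $\omega<1$. Because $a$ is greedy, we also get
$$1\le\tilde r+(1-\omega)qx,\qquad g(0)\le\tilde r.$$

Applying (3) in pit $1$ gives $qx\le g(1)\le g(0)+\epsilon\le\tilde r+\epsilon$. Hence $1\le(2-\omega)(\tilde r+\epsilon)$, and so $\tilde r+\epsilon\ge\frac12+\frac\omega4$. On the other hand,
$$\tilde r+\epsilon\le\tfrac12+\Delta+\frac{\sqrt{8\ell}+1}{\sqrt{N^+(0,a)}}\le\tfrac12+\Delta+4\sqrt{\ell/N^+(0,a)}.\qquad∎$$

Call an episode *loose* if $\omega\ge8\Delta$, and *tight* otherwise.

**Lemma 4.** *Candidates are played at most $T/4$ times in loose episodes.*

*Proof.* Suppose a loose episode plays candidate $a$. Lemma 3 gives $\omega/8\le4\sqrt{\ell/N^+(0,a)}$. It also gives $\omega<1$, so $\omega^2\ge\Lambda/(25n)$. By Assumption 1,
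$$N^+(0,a)\le\frac{1024\,\ell}{\omega^2}\le\frac{25600\,n}{D^2S^2A}\le\frac n{16}.\tag{11}$$

Fix a learner and a candidate $a$. Let $F(j)$ count the plays of $a$ in loose episodes that start within the first $j$ steps of the learner's record. We prove $F(j)\le j/8$ by induction on $j$.

If $F(j)>0$, take the last of these episodes that plays $a$. Say it starts at step $\tau\le j$ of the record and has window length $n$. Each counted play lies in this episode, in its window, or in an episode that starts by step $\tau-n-1$. So (11) gives
$$F(j)\le2N^+(0,a)+F(\tau-n-1)\le\frac n8+\frac{\tau-n-1}8\le\frac j8.$$
Summing over learners and the two candidates proves the lemma. ∎

**Proposition 2.** *Suppose that all windows of a nested algorithm have length at most $W$ and all its widenings are at least $\eta$. Then its regret on some stationary instance is $\Omega(\min\{T,\,T\sqrt{\Lambda/W}+D\eta T\})$.*

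*Proof.* Take $M(\Delta,T,0)$ with $8\Delta=\min\{1,(\sqrt{\Lambda/W}+D\eta)/5\}$. Every episode is loose, so $G\le T/4$ on $\mathcal E$ by Lemma 4. Apply Lemma 2. ∎

### C.3 The Cost of a Long Window

It remains to show that $\mathcal R(W,\eta)=\Omega(\min\{T,BW\})$ when $B>0$. If $W<32\Lambda$, Proposition 2 already gives $\Omega(T)$. So assume $W\ge32\Lambda$. Take $M(\Delta,L,\frac12)$ with
$$L=\lfloor W/10^6\rfloor\ge1,\qquad\Delta=\min\{1/8,\ BL/(8T)\}.$$
This satisfies (7). By (10), it suffices to prove $\mathbb EY=\Omega(T)$.

Call an episode that plays a candidate $a$ *light* if $N(0,a)\le W/32$, and *heavy* otherwise.

**Step 1: light episodes.** Fix a block and a candidate $a$, and consider the last light episode of the block that plays $a$. Its window contains all earlier plays of $a$ in the block. So light episodes of the block play $a$ at most $N+N^+\le W/16$ times. There are two candidates and at most $2T/W$ blocks, so light episodes contain at most $T/4$ plays of candidates.

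**Step 2: heavy episodes are few.** Work on $\mathcal E$ and consider a heavy episode. Write $N=N(0,a)$, and let $N_1$ be the count of the action in pit $1$. Since $N>\Lambda$, we have $S\ell\le q^2N/8$ and $qN\ge8$. We claim that $N_1\ge N/16$.

By (5), the window contains at least $qN/2-\sqrt{S\ell N/2}\ge qN/4$ falls. Between two falls there is an exit from pit $1$, so it contains at least $qN/4-1\ge qN/8$ exits. By (5) again, the number of exits is at most $qN_1+\sqrt{S\ell N_1/2}$. If $N_1<N/16$, this is less than $qN/8$, which proves the claim.

Once an episode has played a candidate, it visits only home and pit $1$. A completed heavy episode therefore lasts at least $N/16>W/512$ steps. At most $2T/W$ episodes are cut. So on $\mathcal E$ there are at most $514T/W$ heavy episodes.

**Step 3: time under the bad candidate.** Call a step *exposed* if the current policy does not choose the currently good candidate at home. Let $X$ be the number of exposed steps. Let $Z$ be the number of steps spent in pit $1$.

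By (8), the non-exposed steps of a heavy episode outnumber its exposed steps by at most $L$. Every play of the good candidate is non-exposed. So on $\mathcal E$, heavy episodes that together contain $X'\le X$ exposed steps play the good candidate at most $X'+514TL/W$ times. With Step 1, on $\mathcal E$ we have
$$T-Y-Z\le T/4+X+T/1000.$$
Taking expectations and using Lemma 1,
$$\mathbb E[X+Y+Z]\ge0.749\,T-1.\tag{12}$$

We bound $\mathbb EZ$ by counting entries into pit $1$. The good candidate enters with probability $q/2$. Gambles and the bad candidate enter with probability at most $q$. Let $U$ be the number of jumps. Each step in the pit exits with probability $q$, so
$$q\,\mathbb EZ\le1+\tfrac q2\,\mathbb E[T-Y-Z]+q\,\mathbb EY+\mathbb EU.$$
This gives
$$\mathbb EZ\le T/3+\mathbb EY/3+D(1+\mathbb EU).\tag{13}$$

An exposed step is either counted by $Y$ or spent in pit $1$. Hence $X\le Y+Z$. Combining this with (12) and (13),
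$$\tfrac83\,\mathbb EY+2D\,\mathbb EU\ge\big(0.749-\tfrac23\big)T-1-2D\ge0.08\,T,\tag{14}$$
where we used $T\ge W\ge32\Lambda$.

**Step 4: conclusion.** If $D\le5$, then $U\le Y$ turns (14) into $\mathbb EY=\Omega(T)$, and (10) gives regret $\Omega(\Delta T)$.

If $D>5$, we charge jumps their full cost. For a jump, the quantity in the proof of Lemma 2 equals $1-\frac{D-1}2\le\frac12-\frac D4$. The same summation therefore strengthens (10) to a regret of at least $\Delta\,\mathbb EY+\frac D4\,\mathbb EU$. By (14) and $\Delta\le1/8$, this is again $\Omega(\Delta T)$.

In both cases the regret is $\Omega(\min\{T,BW\})$. Together with Proposition 2, this proves the lower bound in Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Proposition 2 with $W=T$ and $\eta=0$ gives the bound $\Omega(\min\{T,\sqrt{\Lambda T}\})$. It remains to prove the drift term, so assume $B>0$. Let $k=3$ for sequential algorithms and $k=S+1$ for nested ones. Set
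$$\Delta=\min\Big\{\frac18,\ \Big(\frac{D^2S^2AB}{409600\,kT}\Big)^{1/3}\Big\},\qquad m=\Big\lceil\frac{\Lambda}{1600\Delta^2}\Big\rceil,\qquad L=\Big\lfloor\frac m{16k\ell}\Big\rfloor .$$

Assumption 1 gives $D^2S^2A\ge1280S\ge400k$. Hence
$$\frac m{16k\ell}\ge\frac{D^2S^2A}{25600\,k\Delta^2}\ge1.$$
It follows that $L\ge1$ and $L\ge D^2S^2A/(51200\,k\Delta^2)$. So $8\Delta T\le BL$, and $M(\Delta,L,0)$ is admissible by (7). We run the algorithm on this instance and work on $\mathcal E$.

**Lemma 5.** *The number $J$ of tight episodes that play a candidate is at most $2k\ell T/m$.*

*Proof.* A tight episode has $\sqrt{\Lambda/n}<40\Delta$, and so $n\ge m$. Divide each learner's record into stretches of $m$ steps, the last of which may be shorter. No tight episode starts in a first stretch. Over all learners, there are at most $T/m$ other stretches.

Fix one such stretch, and consider the tight episodes that start in it and play a candidate. The window of each contains all earlier steps of the stretch.

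At most two of these episodes are cut. Otherwise the window of the third would contain the last steps of the first two.

The others can be completed by only $k$ different pairs. In the nested case these are the two candidates and the $S-1$ pit actions. In the sequential case the episode visits only home and pit $1$ after playing a candidate, which leaves three pairs.

Suppose a fixed pair completes $j$ of these episodes and is played $\nu_1,\dots,\nu_j$ times in them. Then $\nu_1\ge1$ and $\nu_i\ge\nu_1+\dots+\nu_{i-1}$. So $2^{j-1}\le\nu_1+\dots+\nu_j\le T$.

The stretch therefore has at most $k(\log_2T+1)+2\le2k\ell$ such episodes, since $\ell\ge\ln(9T)$. ∎

List in time order all plays of candidates in tight episodes, and label each by its episode. Episodes of one learner do not interleave, and the algorithm is nested. So the sequence of labels has no subsequence $i,j,i,j$ with $i\ne j$. Such a sequence on $J\ge1$ symbols has at most $2J-1$ maximal constant runs (Davenport and Schinzel, 1965).

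The runs span disjoint time intervals, and each run uses a single candidate. By (8), tight episodes play the good candidate at most $T/2+JL$ times. By Lemmas 4 and 5,
$$G\le\frac T4+\frac T2+\frac{2k\ell T}m\cdot\frac m{16k\ell}=\frac{7T}8 .$$
Lemma 2 now gives regret at least
$$\Delta T/16=\Omega\big(\min\{T,\ (D^2S^2AB/k)^{1/3}T^{2/3}\}\big).$$

Neither this instance nor the one from Proposition 2 depends on the algorithm, beyond its class and tie-breaking order. The one with the larger bound proves the theorem. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 1.** Part 1 holds because the expression in Theorem 1 is nondecreasing in $\eta$.

For part 2, the terms $BW$ and $T\sqrt{\Lambda/W}$ balance at $W_0=\Lambda^{1/3}(T/B)^{2/3}$. Rounding $W_0$ into $[1,T]$ gives the stated order.

For part 3, let $R=DS^{2/3}A^{1/4}\beta^{1/4}T^{3/4}\sqrt\ell$. Then
$$T\sqrt{\Lambda/W^*}=\Theta(R),\qquad D\eta^*T\le D\sqrt{\beta W^*T}=O(R),\qquad BW^*\le D\beta W^*=O(R^2/T).$$
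The last term is $O(R)$ when $R\le T$. So Theorem 1 gives $\Theta(\min\{T,R\})$. ∎

**Corollary 2.** Note that $T\sqrt{\Lambda/H}=\tilde\Theta(DS^{2/3}A^{1/4}T^{3/4})$. BORL is sequential and its windows have length at most $H$. The lower bound thus follows from Proposition 2 and Theorem 2, whose instances have rewards in $[0,1]$.

For the upper bound we may assume $H\le T$, since otherwise the claimed order is already $T$. We use the decomposition of Cheung et al. (2020, Theorem 2).

Over $n$ rounds with $M$ arms and adaptively chosen rewards in $[0,1]$, EXP3.P has expected regret $\tilde O(\sqrt{Mn})$ against each fixed arm (Auer et al., 2002). Here $M$ is polylogarithmic and $n=\lceil T/H\rceil$. So BORL loses $\tilde O(\sqrt{TH})$ against running any fixed grid point $(W,\eta)$ in every block, from the same starting states.

Apply Theorem 1 to each full block with that block's variations, and bound the regret of the last block by $H\le\sqrt{TH}$. The regret of BORL is then
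$$\tilde O\big(BW+T\sqrt{\Lambda/W}+D\eta T+\sqrt{TH}\big)$$
for every grid point. Choose the smallest widening, and a window within a constant factor of $W_0$ rounded into $[1,H]$. The last two terms are $O(T\sqrt{\Lambda/H})$. After truncation at $T$, the first two are $O((\Lambda B)^{1/3}T^{2/3}+T\sqrt{\Lambda/H})$. ∎
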